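# Universal Minimaxity of Wavelet Shrinkage: Exact Rates and Exact Constants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the recovery of a curve from $n$ noisy samples when neither its smoothness class nor the loss is given in advance. Donoho, Johnstone, Kerkyacharian and Picard showed that one wavelet estimator is within logarithmic factors of minimax for all Besov and Triebel losses and balls. We construct one that attains the exact rate for all of them, and we find the missing exponents in the critical zone. Throughout the logarithmic and critical zones, for every loss with finite integrability index, the same estimator also attains the exact minimax constant. This holds for wavelet sequence norms, for Sobolev norms, and for norms defined by moduli of smoothness. We prove that no estimator can extend this last property to the whole regular zone, or to losses of supremum type.

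## 1 Introduction

A statistician who smooths a curve seldom knows which class contains it, or in which norm the result will be judged. Consider the regression model

$$y_i=f(i/n)+\tau z_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard Gaussian errors, $\tau$ known, and $n$ a large power of two. Put $\epsilon=\tau/\sqrt n$ and $\delta=\epsilon\sqrt{\log n}$. Donoho, Johnstone, Kerkyacharian & Picard (1997), hereafter DJKP, proved that not knowing the class and the loss costs at most a power of $\log n$. We show that it costs at most a constant, and that on a large part of the scale it costs nothing asymptotically.

Fix an integer $R\ge1$ and an orthonormal basis of $L^2[0,1]$ as in Cohen, Daubechies & Vial (1993), of class $C^R$ and with at least $R$ vanishing moments. The wavelets $\psi_I$ are indexed by *nodes* $I=(j,k)$, $0\le k<2^j$. The scaling functions count as one extra coarse level. We identify a function with its coefficient sequence $\xi$, and write $\xi_j$ for level $j$. Join each node to its parent, its children and its two neighbours on the same level, and let $d$ be the graph distance.

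The *rank shrinker* $S_a$ on $\mathbb R^N$ soft thresholds the coordinate of $k$-th largest modulus at $2a\lambda_{N,k}$, where $\lambda_{N,k}=2\sqrt{\log(eN/k)}$. Set

$$H=\lceil\sqrt{\log\log n}\,\rceil,\qquad \kappa=(\log n)^{1/4},\qquad t_{j,k}=\sqrt{2\log(2^j/k)}.$$

The *working levels* are $J_0<j\le J$, where $J_0=\lceil\sqrt{\log n}\,\rceil$ and $J=\lfloor\log_2(n/\log^3n)\rfloor$. The estimator is built in five steps.

1. Using auxiliary Gaussian variables, form two independent arrays $x,x'$ of empirical wavelet coefficients, with noise levels $\epsilon_1\sim\epsilon$ and $H\epsilon_1$ (Section 2).

2. On each working level compute the pilot $\tilde\theta_j=S_{\epsilon_1}(x_j)$.

3. Compute $X_I=\epsilon_1^{-1}(\sum_{d(I,I')\le H}x_{I'}^2)^{1/2}$. On working level $j$, let $m_j$ be the largest $k$ for which the $k$-th largest $X_I$ is at least $t_{j,k}+3\kappa$, or $0$ if there is none. *Flag* the nodes carrying the $m_j$ largest values. Also flag each end node of the level that has $X_I\ge2\kappa$. Put $w_I=(1-d(I,\text{flags})/H)_+$.

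4. Let $V_j$ be the set of nodes on level $j$ with $w_I>0$. Apply $S_{\epsilon_2}$ to the restriction of $x'$ to $V_j$, where $\epsilon_2=H\epsilon_1\log\log n$. Project each result onto $[x_I-3\delta,x_I+3\delta]$, and call it $\bar\theta_I$.

5. Let $\hat f_n$ have coefficients $(1-w)\tilde\theta+w\bar\theta$ on the working levels, $x$ on coarser levels, and $0$ on finer levels.

The idea is the following. In the sparse cases the hardest functions are sums of isolated bumps. A bump can be located when its total energy exceeds the entropy of its position, and Step 3 tests this over windows large enough to hold a whole bump. Since $w$ varies slowly, each bump is kept, damped or dropped as a unit. The error is therefore essentially a member of the class which, suitably relocated, no estimator could find. This argument does not depend on the choice of loss.

Let $s=\sigma+1/2-1/p$, and let $\chi_I$ be the indicator of $[k2^{-j},(k+1)2^{-j})$, or of $[0,1]$ for a scaling function. For $0\le\sigma<R$ and $0<p,q\le\infty$, the Besov and Triebel sequence norms are

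$$\|\xi\|_{b^\sigma_{p,q}}=\big\|(2^{js}\|\xi_j\|_p)_j\big\|_q,\qquad 
\|\xi\|_{f^\sigma_{p,q}}=\Big\|\,\|(2^{j(\sigma+1/2)}\xi_I\chi_I)_I\|_q\Big\|_{L^p},$$

with $p<\infty$ in the second. Exact constants change under equivalent renorming, so we must say which norms are meant.

**Definition.** A *standard norm* is any of the following.

- A sequence norm $b^\sigma_{p,q}$ or $f^\sigma_{p,q}$.
- A Sobolev norm with $1<p<\infty$: either $\|f\|_{L^p}$ (order $m=0$), or $\|f\|_{L^p}+\|f^{(m)}\|_{L^p}$ with $1\le m<R$.
- A difference norm with $(1/p-1)_+<\sigma<m\le R$:
$$\|f\|_{L^p}+\Big\|t^{-\sigma}\sup_{0<h\le t}\|\Delta_h^mf\|_{L^p[0,1-mh]}\Big\|_{L^q((0,1),dt/t)}.$$

We use the classical facts that the Sobolev norm is equivalent to $f^m_{p,2}$ and the difference norm to $b^\sigma_{p,q}$ (Meyer 1991; Frazier, Jawerth & Weiss 1991; Cohen 2003). Put $\tilde q=q$ for a norm of Besov type and $\tilde q=p$ for one of Triebel type.

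Let $\mathcal F(C)$ be the ball of radius $C$ in a standard norm $\|\cdot\|_{\mathcal F}$ with indices $(\sigma,p,q)$. Let the loss $\|\cdot\|$ be a standard norm with indices $(\sigma',p',q')$, and define $s',\tilde q'$ accordingly. As in DJKP, assume

$$\sigma>1/p,\qquad \sigma>\sigma'+(1/p-1/p')_+ . \tag{2}$$

The parameters $\mathbf p$ fall into three zones:

$$\begin{array}{lll}
\text{regular}&\mathcal R:& p'<\infty,\ (\sigma+\frac12)p>(\sigma'+\frac12)p',\\
\text{critical}&\mathcal C:& p'<\infty,\ (\sigma+\frac12)p=(\sigma'+\frac12)p',\\
\text{logarithmic}&\mathcal L:&\text{all other cases.}
\end{array}$$

Let $r=(\sigma-\sigma')/(\sigma+1/2)$ on $\mathcal R$ and $r=1-s'/s$ elsewhere, so that $0<r<1$. Define

$$\ell=\Big(\frac1{\tilde q'}-\frac{p}{p'\tilde q}\Big)_+\ \text{ on }\mathcal C,\qquad \ell=0\ \text{ elsewhere},$$

$$v_n=C^{1-r}\epsilon^r\ \text{ on }\mathcal R,\qquad v_n=C^{1-r}\delta^r(\log n)^\ell\ \text{ on }\mathcal L\cup\mathcal C.$$

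Finally, let $\omega_n$ be the minimax median loss, that is, the infimum of those $u$ with $\inf_{\hat f}\sup_{\mathcal F(C)}P(\|\hat f-f\|>u)\le1/2$. The competitors $\hat f$ may be randomized and may depend on the class and the loss.

**Theorem 1.** *The single estimator $\hat f_n$ has the following properties for every standard ball and loss satisfying (2).*

*[1] It attains the exact rate. With positive constants $K_1,K_2$ depending only on the norms and the basis,*

$$\sup_{\mathcal F(C)}P(\|\hat f_n-f\|>K_1v_n)\to0,\qquad \inf_{\hat f}\sup_{\mathcal F(C)}P(\|\hat f-f\|>K_2v_n)\to1 .$$

*[2] If $\mathbf p\in\mathcal L\cup\mathcal C$ and $p'<\infty$, it attains the exact constant. For every $\eta>0$,*

$$\sup_{\mathcal F(C)}P\big(\|\hat f_n-f\|>(1+\eta)\omega_n\big)\to0, \tag{3}$$

$$\inf_{\hat f}\sup_{\mathcal F(C)}P\big(\|\hat f-f\|>(1-\eta)\omega_n\big)\to1 .$$

Neither hypothesis of [2] can be dropped, whatever estimator is used.

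**Theorem 2.** *[1] For a ball of $b^{3/4}_{\infty,\infty}$, there is a loss $b^{\sigma'}_{1,q'}$ with $q'<\infty$ such that no estimator satisfies (3) both for this loss and for $L^2$ loss. Both problems lie in $\mathcal R$.*

*[2] Take a ball of $b^\sigma_{p,q}$ with $p<\infty$ and $\sigma>1/p$. Suppose an estimator attains the rate $v_n$ for some loss $b^0_{p',p'}$ with $p'<\infty$ and $\mathbf p\in\mathcal L$. Then, under the loss $b^0_{\infty,\infty}$, its error exceeds $(2-\eta)\omega_n$ with worst-case probability tending to one, for every $\eta>0$.*

**Remarks.**

The upper and lower bounds in Theorem 1 of DJKP differ by $(\log n)^{r/2}$ on $\mathcal R$. Further powers of $\log n$ can separate them when $\sigma'\le1/p'$, and on $\mathcal C$ when a Triebel norm is involved. Theorem 1[1] closes all these gaps. It also shows that the case $p=p'=\infty$, which DJKP place in $\mathcal R$, belongs in $\mathcal L$. Section 7.5 evaluates $\omega_n$ for Besov sequence norms.

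Earlier work removed logarithms in several settings. Delyon & Juditsky (1996) did so for known smoothness. Juditsky (1997) and Lepski (2015) obtained adaptive results with estimators that depend on the loss. Johnstone & Silverman (2005) treated Besov balls with one estimator for losses with $p'\le2$. Schmidt-Hieber (2013) treated all $L^{p'}$ losses at once over Hölder balls, and left more general classes open.

Exact constants are known for quadratic losses (Pinsker 1980; Efromovich 1998; Zhang 2005) and for the supremum norm (Korostelev 1993; Donoho 1994; Tsybakov 1998). The closest precedent for Theorem 1[2] is Abramovich, Benjamini, Donoho & Johnstone (2006). For a single sparse vector, they attain the constants of Donoho & Johnstone (1994) simultaneously for $\ell_{p'}$ losses with $p'\le2$.

Several ingredients are borrowed. Step 3 combines the step-up rule studied by Abramovich et al. with pooling of neighbours, as in Cai & Silverman (2001). Rank-dependent soft thresholds recall SLOPE (Bogdan et al. 2015). Splitting a Gaussian observation by added noise is used by Nemirovski (2000). The decomposition into bumps is related to Jaffard (1999).

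As in DJKP, all statements concern the loss in probability. We make no claim about its moments, and the tuning is meant for asymptotics only.

## 2 A Sequence Space Model

Constants $K,c$, and those implied by $\lesssim$, depend only on the norms, the basis and any parameters declared fixed. All $o(\cdot)$ terms are uniform over $\mathcal F(C)$.

Every standard norm is solid up to a constant: $|\xi_I|\le|\xi'_I|$ for all $I$ implies $\|\xi\|\lesssim\|\xi'\|$. It is also $\rho$-convex for some $\rho\in(0,1]$, meaning that $\|\cdot\|^\rho$ is subadditive. In particular, a relatively small perturbation has a relatively small effect on the norm.

On the cell $((i-1)/n,i/n]$, let $Qy$ be the polynomial of degree at most $R-1$ interpolating $y_i,\dots,y_{i+R-1}$. Near the right end, use the last $R$ observations. Define $Qf$ in the same way from the values $f(i/n)$, and put

$$\theta=f+\sum_{j\le J+H}\sum_k\langle Qf-f,\psi_{jk}\rangle\psi_{jk}.$$

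**Lemma 3.** *The array $(\langle Qy,\psi_I\rangle)_{j\le J+H}$ has mean $(\theta_I)$, and its covariance matrix is at most $\epsilon_0^2=\epsilon^2(1+1/\log n)$ times the identity. Moreover,*

$$\|\theta-f\|_{\mathcal F}=o(1),\qquad \|\theta-f\|+\|\theta1_{\{j>J\}}\|=o(v_n).$$

The proof is in the Appendix. Add independent Gaussian noise to make the covariance exactly $\epsilon_0^2$ times the identity, and call the result $x^0$. With a further independent standard Gaussian array $z^0$, set

$$x=x^0+\epsilon_0z^0/H,\qquad x'=x^0-H\epsilon_0z^0 .$$

These arrays are uncorrelated, hence independent. Each is $\theta$ plus white noise, with noise levels $\epsilon_1=\epsilon_0\sqrt{1+H^{-2}}$ and $H\epsilon_1$ respectively. This completes Step 1.

## 3 Rank Shrinkage in an Optimal Recovery Model

We first let the noise be deterministic, and constrain its order statistics. Write $\xi_k^*$ for the $k$-th largest modulus in $\xi$, and $\nu(u;\xi)$ for the number of moduli that are at least $u$.

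**Lemma 4.** *Let $\xi,\zeta\in\mathbb R^N$, with $\zeta_k^*\le a\lambda_{N,k}$ for all $k$. Put $\hat\xi=S_a(\xi+\zeta)$. Then $\|\hat\xi-\xi\|_\infty\le3a\lambda_{N,1}$, and for $u>0$,*

$$\nu(u;\hat\xi)\le2\nu(u;\xi),\qquad \nu(u;\hat\xi-\xi)\le\min\big\{3\nu(u/2;\xi),\ 2eNe^{-u^2/(36a^2)}\big\}.$$

*Proof.* The supremum bound is immediate. Next,

$$(\xi+\zeta)^*_k\le\xi^*_{\lceil k/2\rceil}+\zeta^*_{\lceil k/2\rceil}\le\xi^*_{\lceil k/2\rceil}+2a\lambda_{N,k}.$$

So the coordinate of rank $k$ is shrunk to modulus at most $\xi^*_{\lceil k/2\rceil}$. This gives the first two counting bounds.

An error of size $u$ requires a shrinkage of size $2u/3$ or a noise value of size $u/3$. Each occurs at most $\#\{k:a\lambda_{N,k}\ge u/3\}\le eNe^{-u^2/(36a^2)}$ times. □

## 4 Evaluation of Norms by Counting

For nonnegative integers $(n_j)$, write

$$[n_j]=\|(2^{js}n_j^{1/p})_j\|_{\tilde q},\qquad [n_j]'=\|(2^{js'}n_j^{1/p'})_j\|_{\tilde q'},$$

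where $n_j^{1/\infty}=1_{\{n_j>0\}}$. Part (a) below is familiar from nonlinear approximation; compare Temlyakov (1998).

**Lemma 5.** *(a) If a finite set $S$ has $n_j$ nodes on level $j$, then $\|1_S\|_{\mathcal F}\asymp[n_j]$ and $\|1_S\|\asymp[n_j]'$.*

*(b) Suppose $n_j=0$ for $j>\log_2n$, and $[n_j]\le a$. Then $[n_j]'\lesssim a^{1-r}(\log n)^\ell$ on $\mathcal L\cup\mathcal C$. On $\mathcal R$, if also $n_j\le\pi2^j$ for all $j$, then $[n_j]'\lesssim\pi^\gamma a^{1-r}$, where $\gamma=1/p'-(1-r)/p>0$.*

*Proof.* (a) For Besov sequence norms this is an identity. For Triebel norms, any part of a geometric series is comparable to its largest term, so pointwise

$$\|(2^{j(\sigma+1/2)}\chi_I)_{I\in S}\|_q^p\asymp\sum_{I\in S}2^{j(\sigma+1/2)p}\chi_I .$$

Now integrate.

(b) For finite $p,p'$ we have $2^{js'}n_j^{1/p'}\le a^{p/p'}2^{j(s'-sp/p')}$.

On $\mathcal L$ this bound increases geometrically, and $n_j=0$ once $2^{js}>a$. The total is $\lesssim a^{s'/s}$. If $p'=\infty$, use the bound $2^{js'}$ instead.

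On $\mathcal C$ we have $2^{js'}n_j^{1/p'}=(2^{js}n_j^{1/p})^{1-r}$, and Hölder's inequality applies.

On $\mathcal R$ the first bound decreases geometrically, while the bound $\pi^{1/p'}2^{j(\sigma'+1/2)}$ increases geometrically. They meet where $2^{j(\sigma+1/2)}=a\pi^{-1/p}$, at height $\pi^\gamma a^{1-r}$. If $p=\infty$, then $n_j=0$ beyond this point. □

For $\xi$ supported on the working levels and $u_i=2^iu_0$, solidity and $\rho$-convexity give

$$\|\xi\|^\rho\lesssim\sum_{i\in\mathbb Z}\big(u_i\,[\nu(u_i;\xi_j)]'\big)^\rho. \tag{4}$$

Call such a $\xi$ *dominated* if $\nu(u;\xi_j)\le3\nu(u/2;\theta_j)$ for all $u$ and $j$. Then $[\nu(u;\xi_j)]\lesssim C/u$ by Lemma 5(a). Hence (4) and Lemma 5(b) give

$$\|\min(|\xi|,u)\|\lesssim C^{1-r}u^r(\log n)^\ell\qquad(u>0). \tag{5}$$

We also need to know that a thin random set carries little norm.

**Lemma 6.** *Take any standard norm with indices $(\sigma,p,q)$ and $p<\infty$. Let $U$ be a random set with $P(I\in U)\le\pi$ for every $I$.*

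*(a) If $q<\infty$ and $\eta>0$, then $P(\|\xi1_U\|>\eta\|\xi\|)\to0$ as $\pi\to0$, uniformly in $\xi$.*

*(b) If $\xi$ lives on levels $j\le\log_2n$, then $E\|\xi1_U\|^p\le\pi(\log n)^K\|\xi\|^p$.*

*Proof.* We may use the sequence norms. In (a), restriction to $U$ multiplies each inner sum by a random factor in $[0,1]$ with mean at most $\pi$. The $t$-th moment of this factor is at most $\pi^{\min(t,1)}$. Take $t=q/p$ in the Besov case and $t=p/q$ in the Triebel case, perform the outer sum or integral, and use Markov's inequality.

In (b), the norm is within a power of $\log n$ of the $b^\sigma_{p,p}$ norm, whose $p$-th power is additive. □

## 5 Statistical Model: Upper Bounds

Define $Z_I$ and $\Theta_I$ like $X_I$, with $x-\theta$ and $\theta$ in place of $x$. Thus $|X_I-\Theta_I|\le Z_I$. Let $\mathcal E_f$ be the event that the following three conditions hold.

**(E1)** On each working level, the hypothesis of Lemma 4 holds for $x_j-\theta_j$ with $a=\epsilon_1$, and for $x'-\theta$ on $V_j$ with $a=\epsilon_2$. Also, $|x_I-\theta_I|\le3\delta$ on all levels $j\le J$.

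**(E2)** On each working level, $Z^*_{j,k}\le t_{j,k}+\kappa$ for all $k$, and $Z_I\le\kappa$ at both end nodes.

**(E3)** If $\mathbf p\notin\mathcal R$ and $p'<\infty$, the sequence $\min(|\theta_I|,3\delta)1_{\{Z_I>\kappa\}}$ on the working levels has loss norm at most $v_n/\log n$.

We claim that $P(\mathcal E_f)\to1$ uniformly in $f$. For $N$ independent standard Gaussians $\zeta$ and $b\ge2$,

$$P\big(\zeta_k^*>b\sqrt{\log(eN/k)}\big)\le\binom Nk(eN/k)^{-kb^2/2}\le(eN/k)^{-k(b^2/2-1)}.$$

Since $k\log(eN/k)\ge(k+\log N)/2$, the sum over $k$ is at most $3(eN)^{-(b^2-2)/4}$. Use $b=2$ for $x$. For $x'$, condition on $x$ and use $b=2\log\log n$. Summing over levels, and using a union bound for its last clause, gives (E1).

A window has at most $6^H=(\log n)^{o(1)}$ nodes, so Gaussian concentration gives $P(Z_I>6^{H/2}+t)\le e^{-t^2/2}$. By Markov's inequality,

$$P\big(Z^*_{j,k}>t_{j,k}+\kappa/2+6^{H/2}\big)\le e^{-\kappa^2/8}.$$

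Take a union bound over $j$ and dyadic $k$, and note that halving $k$ changes $t_{j,k}$ by at most $\sqrt{2\log2}$. This gives the first part of (E2). The second part follows from $P(Z_I>\kappa)\le e^{-\kappa^2/8}$. So does (E3), by Lemma 6(b) and (5).

**Proposition 7.** *On $\mathcal E_f$ we have $\|\hat f_n-f\|\lesssim v_n$. If $\mathbf p\notin\mathcal R$ and $p'<\infty$, then also*

$$\|f-\hat f_n-\mu\|=o(v_n), \tag{6}$$

*where $\mu=(1-w)\theta$ on the working levels and $\mu=0$ elsewhere.*

*Proof.* The levels $j\le J_0$ contribute $n^{o(1)}\delta=o(v_n)$. By Lemma 3, it remains to study $(1-w)(\tilde\theta-\theta)+w(\bar\theta-\theta)$ on the working levels.

*The pilot.* By Lemma 4, $\tilde\theta-\theta$ is dominated and has entries $O(\delta)$. Outside $\mathcal R$, (5) bounds its norm by $Kv_n$. On $\mathcal R$, Lemmas 4 and 5(b) and inequality (4) give

$$\|\tilde\theta-\theta\|^\rho\lesssim\sum_i\big(C^{1-r}u_i^re^{-\gamma u_i^2/(36\epsilon_1^2)}\big)^\rho\lesssim v_n^\rho .$$

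*The number of flags.* Suppose $k\ge1$ of the top $m_j$ nodes on level $j$ have $\Theta_I<\kappa$. These nodes have $Z_I>t_{j,m_j}+2\kappa$. By (E2), $t_{j,k}>t_{j,m_j}+\kappa$, and so $k\le m_j/2$. Flagged end nodes have $\Theta_I\ge\kappa$.

A node with $\Theta_I\ge\kappa$ lies within distance $H$ of a coefficient of modulus at least $\epsilon_1\kappa6^{-H/2}\ge\epsilon\sqrt\kappa$. Therefore

$$|V_j|\le K^H\sum_{|i-j|\le2H}\nu(\epsilon\sqrt\kappa;\theta_i).$$

Thus $[\,|V_j|\,]\le K^HC/(\epsilon\sqrt\kappa)$, and Lemma 5(b) gives

$$[\,|V_j|\,]'\le(\log n)^{\ell+o(1)}\big(C/(\epsilon\sqrt\kappa)\big)^{1-r}.$$

*The second estimate.* Let $V=\bigcup V_j$. By (E1), the projection in Step 4 cannot increase any error. If $p'<\infty$, Lemma 4 and (4) give

$$\|(\bar\theta-\theta)1_V\|\lesssim\epsilon_2[\,|V_j|\,]'\le(\log n)^{o(1)}\kappa^{-(1-r)/2}v_n=o(v_n).$$

If $p'=\infty$, this error is dominated and bounded by $6\delta$, so (5) gives $O(v_n)$. This proves the first assertion.

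*Proof of (6).* Suppose $|\tilde\theta_I|\ge3\kappa\epsilon_1$ and $x_I$ has rank $k$. Then at least $k$ nodes of the level, including $I$, have $X\ge t_{j,k}+3\kappa$. Step 3 flags all of them. Hence $(1-w)|\tilde\theta|\le\min(|\tilde\theta|,3\kappa\epsilon_1)$. Since $\tilde\theta$ is dominated and $\kappa\epsilon_1=o(\delta)$, (5) shows that this has norm $o(v_n)$. □

This proves the upper bound in Theorem 1[1]. We record two further facts for Section 7. The $i$-th largest $X_I$ in any set of unflagged nodes on level $j$ satisfies

$$X_I<t_{j,i}+3\kappa, \tag{7}$$

because its rank in the level is at least $i$ and exceeds $m_j$. Consequently, on $\mathcal E_f$ every unflagged node on a working level satisfies

$$\epsilon_1\Theta_I\le\epsilon_1(2t_{j,1}+4\kappa)\le3\delta. \tag{8}$$

## 6 Statistical Model: Lower Bounds

**Lemma 8.** *Observe $N$ independent Gaussians of unit variance. One of them, chosen uniformly, has mean $\beta\ge0$, and the others have mean zero. If $\beta^2\le(1-\eta)2\log N$, then any guess of the chosen index is correct with probability at most $KN^{-c}$, where $K,c>0$ depend only on $\eta$.*

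*Proof.* The best guess is the largest observation. Let $t=(1-\eta/4)\sqrt{2\log N}$. The chosen observation exceeds $t$ with probability at most $N^{-\eta^2/16}$. For large $N$, all the others stay below $t$ with probability at most $\exp(-N^c)$. □

If $g$ lives on levels $j\le J+H$, then $\|g'\|_2\lesssim2^{J+H}\|g\|_2$, and so

$$\tau^{-2}\sum_ig(i/n)^2=(1+o(1))\|g\|_2^2/\epsilon^2 . \tag{9}$$

Deciding in model (1) among $N$ disjointly supported translates of $g$ by multiples of $1/n$ is therefore the problem of Lemma 8, with $\beta\sim\|g\|_2/\epsilon$.

To prove the lower bound in Theorem 1[1], take disjointly supported interior wavelets. Arrange them in groups of $N$, with $n_j$ groups on level $j$. In each group, independently, give one random member the coefficient $u$. The resulting $f$ has $\|f\|_{\mathcal F}\lesssim u[n_j]$.

Given an estimator, guess in each group the member with the largest estimated coefficient. A wrong guess forces a coefficient error of at least $u/2$ in that group. If $W_j$ guesses on level $j$ are wrong, then $\|\hat f-f\|\gtrsim u[W_j]'$. In each case below, $c$ is small enough that $f\in\mathcal F(C)$.

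**Case I: dense, $\mathbf p\in\mathcal R$.** Take $u=\epsilon$, $N=2$, one level with $2^{j(\sigma+1/2)}\asymp cC/\epsilon$, and $n_j\asymp2^j$. Given the data and any randomization, the guesses fail independently, each with probability at least the smaller of its two posterior weights. These weights are i.i.d. across groups, with mean bounded below. So $W_j\gtrsim2^j$ with probability tending to one, and then $u[W_j]'\gtrsim v_n$.

**Case II: sparse, $\mathbf p\notin\mathcal R$ and $\ell=0$.** Let $u$ be a small multiple of $\delta$. Take one group, with $2^{js}\asymp cC/u$ and $N\asymp2^j$. By Lemma 8 the guess is wrong with probability tending to one, and $u2^{js'}\asymp v_n$.

**Case III: transitional, $\ell>0$.** Put

$$j_-=\frac{\log_2n}{2\sigma+1},\qquad j_+=\frac{\log_2n}{2s}. \tag{10}$$

Let $u$ be a small multiple of $\delta$. On the middle third of $[j_-,j_+]$ take

$$n_j=\big\lfloor(cC2^{-js}(\log n)^{-1/\tilde q}/u)^p\big\rfloor.$$

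Then $n^a\le n_j\le2^jn^{-a}$ for some $a>0$, so there is room for $N=\lfloor n^{a/2}\rfloor$. By Lemma 8 and Markov's inequality, $W_j\ge n_j/2$ on all these levels with probability tending to one. Then

$$u[W_j]'\gtrsim u(C/u)^{p/p'}(\log n)^{1/\tilde q'-p/(p'\tilde q)}\asymp v_n .$$

This completes the proof of Theorem 1[1].

## 7 Exact Constants in Function Space

In this section $\mathbf p\in\mathcal L\cup\mathcal C$ and $p'<\infty$, so that $p<p'<\infty$.

### 7.1 Bumps

**Definition.** An *$(A,L)$-bump* with centre $b=(j,k)$ is a combination $g_b=\sum_{d(I,b)\le L}c_I\psi_I$ of interior wavelets, with all $|c_I|\le A\delta$ and $|c_b|\ge\delta/A$. A *shift* of it is a translate by a multiple of $2^{L-j}$ that is again a bump. A finite family of bumps is *$D$-spaced* if the centres are at mutual distance greater than $D$ and all satisfy $D<k<2^j-D$.

Sobolev and difference norms are solid only up to constants, and Triebel norms depend on where the coefficients sit. The next two lemmas show that these effects disappear for spaced bumps. They hold for any standard norm with $p<\infty$, and are proved in the Appendix.

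**Lemma 9.** *Given $A,L$ and $\eta>0$, the following hold for all large $D$ and every $D$-spaced family of $(A,L)$-bumps with sum $g$.*

*(a) If $(g'_b)$ is a $D$-spaced family of shifts of these bumps and $0\le c_b\le1$, then $\|\sum c_bg_b'\|\le(1+\eta)\|g\|$.*

*(b) If the coefficients of $\tilde g$ vanish within distance $D$ of the centres, then $\|g\|\le(1+\eta)\|g+\tilde g\|$.*

**Lemma 10.** *For a sequence norm or a difference norm, and $\eta>0$, the following hold for all large $E$.*

*(a) Suppose the multiplier $\phi$ takes values in $[0,1]$, is $(1/E)$-Lipschitz for $d$, and vanishes on levels $j\le E$. Then $\|\phi\xi\|\le(1+\eta)\|\xi\|$.*

*(b) Suppose the norm is of Besov type with $q=\infty$, and $\xi$ vanishes on levels $j\le E$. Then there is a set $\Lambda$ of at most $E$ levels such that $\|\xi\|\le(1+\eta)\|\xi'\|$ whenever $\xi'=\xi$ on $\Lambda$.*

### 7.2 Bumps of Low Energy Can Be Hidden

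**Proposition 11.** *Fix $A,L$ and $\eta\in(0,1)$. For each $n$, take a nonempty family of $(A,L)$-bumps centred on levels $j\le J$. Suppose the bumps on level $j$ can be numbered so that the $i$-th satisfies*

$$\|g_b\|_2\le(1-\eta)\,\epsilon\, t_{j,i}. \tag{11}$$

*Then there are random shifts of the bumps, $D$-spaced for any fixed $D$ once $n$ is large, whose sum $G$ satisfies*

$$\sup_{\hat f}P\big(\|\hat f-G\|\le(1-\eta)\|G\|\big)\to0$$

*when the data follow (1) with $f=G$.*

*Proof.* Since $\|g_b\|_2\ge\delta/A$, (11) implies $2^j/i\ge n^{1/(2A^2)}$. Give the $i$-th bump on level $j$ its own interval of length $1/(i\log^3n)$. The total length is $O(1/\log n)$, so these intervals fit disjointly into $[1/4,3/4]$.

In the interval of $b$, mark off $N_b=\lfloor2^j/(i\log^4n)\rfloor$ cells of length $2^{-j}\log n$. In each cell take a shift of $g_b$ centred as near the midpoint as possible. For fixed $D$ and large $n$, all wavelets within distance $D$ of that centre are supported in the cell. Choose one cell for each bump, uniformly and independently.

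The posterior factorizes over bumps. We have $2\log N_b\sim t_{j,i}^2$, so by (9), (11) and Lemma 8, the largest posterior weight of each bump has expectation at most $n^{-2c}$ for some $c>0$. Call the bump *exposed* if this weight exceeds $n^{-c}$. This has probability at most $n^{-c}$.

Let $G_0$ be the sum of the unexposed bumps. By Lemma 5(a), the norm of any subfamily is comparable to $\delta[n_j]'$, where $n_j$ counts its centres. This does not depend on the arrangement. Lemma 6(b), applied to the indicator of the centres in one fixed arrangement, gives $\|G-G_0\|=o_P(\|G\|)$.

Take $D$ from Lemma 9, and let $U$ be the set of nodes within distance $D$ of the centres of $G_0$. Each node is that close to at most one candidate centre, so $P(I\in U\mid\text{data})\le n^{-c}$. Apply Lemma 6(b) conditionally on the data and any randomization. It gives $\|\hat f1_U\|=o_P(1)\|\hat f\|$.

On the event in the statement, $\|\hat f\|\lesssim\|G\|$. There Lemma 9(b) gives

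$$(1-o_P(1))\|G\|\le\|G_0\|\le(1+\eta)\|G_0-\hat f1_{U^c}\|\le(1-\eta^2+o_P(1))\|G\|.$$

So the probability of that event tends to zero, uniformly in $\hat f$. □

### 7.3 The Error Consists of Such Bumps

**Proposition 12.** *Given $\eta>0$, there are $A$, $D$ and a finite set of values of $L$ with the following property. For large $n$, every $f\in\mathcal F(C)$ and every outcome in $\mathcal E_f$ yield a family of $(A,L)$-bumps, centred on levels $j\le J$, such that:*

*(i) the bumps on level $j$ can be numbered so that the $i$-th has $\|g_b\|_2\le(1+\eta)\epsilon t_{j,i}$;*

*(ii) the sum $G$ of any $D$-spaced family of shifts of these bumps satisfies*

$$\|G\|_{\mathcal F}\le(1+\eta)C,\qquad \|G\|\ge\|\hat f_n-f\|-\eta v_n .$$

*Proof.* Write $\eta'$ for any quantity that tends to zero with $\eta$ and does not depend on $n$, $f$ or the outcome. It suffices to prove (ii) with $\eta'$ in place of $\eta$.

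**1°. Significant nodes.** By (8), $|\mu|\le\min(|\theta|,3\delta)$. Let

$$S=\{I:\ j>2J_0,\ |\mu_I|\ge\delta/A,\ Z_I\le\kappa\}.$$

By (5) and (E3), we can fix $A\ge3$ so that $\|\mu1_{S^c}\|\le\eta v_n$ for large $n$. By (8), at most $9A^2$ nodes of $S$ lie within distance $H$ of any one of them. Nodes of $S$ satisfy $2^{js}\lesssim AC/\delta$. Since $s>1/2$, we have $J-j\to\infty$ uniformly on $S$.

For any fixed $D$ and large $n$, no $I\in S$ is within distance $D$ of an end node of its level. Indeed, if that end node is flagged, then $|\mu_I|\le3\delta D/H$. If it is not, then $|\theta_I|\le3\kappa\epsilon_1$ by (E2).

Take $E$ from Lemma 10, for whichever of the two norms it covers. If $\tilde q'=\infty$, let $\Lambda$ be the set of levels given by Lemma 10(b) for $\mu$. Otherwise let $\Lambda$ contain all levels.

**2°. A gap between clusters.** Put $L_1=2E$. Given $L_i$, choose $D_i>2L_i$ so that Lemma 9 holds for both norms with parameters $(A,L_i,\eta)$, and put $L_{i+1}=2D_i$. For $1\le i\le M$ define

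$$U_i=\{I:\ L_i/2<d(I,I')\le D_i\text{ for some }I'\in S\}.$$

The ranges $(L_i/2,D_i]$ are disjoint. Once $H\ge2D_M$, each node lies in at most $9A^2$ of the sets $U_i$.

Choose $i$ uniformly at random and apply Lemma 6(a) with $\pi=9A^2/M$. For $M$ large, independently of $n$, some $i$ satisfies

$$\|\mu1_{S\cap U_i\cap\Lambda}\|\le\eta v_n,\qquad\text{and, for a Sobolev ball,}\quad\|\theta1_{U_i}\|_{\mathcal F}\le\eta C. \tag{12}$$

For the first inequality, note that $\delta/A\le|\mu|\le3\delta$ on $S$. By Lemma 5(a), we may therefore apply Lemma 6(a) to $1_{S\cap\Lambda}$ in the norm $b^{\sigma'}_{p',\tilde q'}$. If $\tilde q'=\infty$, only $E$ levels are involved, and we use $b^{\sigma'}_{p',1}$ instead.

**3°. The bumps.** Put $L=L_i$. As centres take a maximal subset $\mathcal B$ of $S\setminus U_i$ with mutual distances greater than $L/2$. These distances then exceed $D_i$. Let

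$$\phi_I=\min\{1,(2-2d(I,\mathcal B)/L)_+\}.$$

By maximality, $\phi=1$ on $S\setminus U_i$. By (8) and 1°, $\phi\theta$ is the sum of a $D_i$-spaced family of $(A,L)$-bumps $g_b^0$, $b\in\mathcal B$. Put $g_b=(1-w_b)g_b^0$ and $g=\sum g_b$. The $g_b$ are also $(A,L)$-bumps, since their central coefficients are $\mu_b$.

Number the centres on each level by decreasing $X_b$. By (7), the $k$-th satisfies

$$\delta/A\le\|g_b\|_2\le\epsilon_1(X_b+Z_b)\le\epsilon_1(t_{j,k}+4\kappa).$$

Since $\kappa\epsilon_1=o(\delta)$, this proves (i).

**4°. The loss.** The weight $w$ is $(1/H)$-Lipschitz, so coordinatewise

$$|g-\mu|\le(L/H)\min(|\theta|,3\delta)+|\mu|1_{S^c}+|\mu|1_{S\cap U_i}.$$

By (5), 1° and (12), $\|(g-\mu)1_\Lambda\|\le\eta'v_n$. The sequence $g+(\mu-g)1_\Lambda$ agrees with $\mu$ on $\Lambda$, so $\|g\|\ge\|\mu\|-\eta'v_n$. Now (6) and Lemma 9(a) give the second inequality in (ii), with $D=D_M$.

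**5°. The class.** We claim that $\|\phi\theta\|_{\mathcal F}\le(1+\eta')C$. For sequence and difference norms, this follows from Lemmas 3 and 10(a).

For a Sobolev norm, let $\theta'$ be the part of $(1-\phi)\theta$ within distance $D_i$ of $\mathcal B$. It is supported in $U_i$, so $\|\theta'\|_{\mathcal F}\lesssim\eta C$ by (12). Lemma 9(b) gives $\|\phi\theta\|_{\mathcal F}\le(1+\eta)\|\theta-\theta'\|_{\mathcal F}$, and the claim follows.

Lemma 9(a), with $c_b=1-w_b$, now gives the first inequality in (ii). □

### 7.4 Proof of Theorem 1[2]

Let $\bar\omega_n$ be the supremum of $\|\hat f_n-f\|$ over $f\in\mathcal F(C)$ and outcomes in $\mathcal E_f$. Then

$$\sup_{\mathcal F(C)}P(\|\hat f_n-f\|>\bar\omega_n)\to0.$$

By Proposition 7 and Section 6, $\bar\omega_n\asymp v_n$.

Choose $f$ and an outcome with error at least $\bar\omega_n-\eta v_n$. Take the bumps of Proposition 12 and multiply them by $(1-\eta)/(1+\eta)$. For small $\eta$ they are $(2A,L)$-bumps satisfying (11), and only finitely many values of $L$ occur.

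The random function $G$ of Proposition 11 then lies in $\mathcal F(C)$ and has $\|G\|\ge(1-\eta')\bar\omega_n$. Its law is a prior under which every estimator has error greater than $(1-\eta)(1-\eta')\bar\omega_n$, with probability tending to one uniformly in the estimator. Since $\eta$ is arbitrary, $\omega_n\sim\bar\omega_n$, and both assertions follow. □

### 7.5 The Value of the Constant

**Corollary 13.** *Let both norms be Besov sequence norms, with $p'<\infty$, and put $\delta_*=\delta/\sqrt s$. On $\mathcal L$,*

$$\omega_n\sim\sup\{\|\xi\|:\ \xi\in\mathcal F(C),\ \sup_I|\xi_I|\le\delta_*\}.$$

*On $\mathcal C$, with the last factor read as $1$ if $\ell=0$,*

$$\omega_n\sim C^{1-r}\delta_*^r\left(\frac{\ell\,\log_2n}{(2\ell+r)\,s\,(sp+1)}\right)^{\ell}.$$

The first expression is the modulus $\Omega^o$ of DJKP at noise level $\delta_*$. On $\mathcal L$, their correspondence between estimation and optimal recovery is thus an asymptotic identity.

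*Proof.* Let $G$ be as in Section 7.4. Its centres have $j\le j_++O(1)$, so by (11) its coefficients are at most $\delta_*$ for large $n$. This gives the upper bound on $\mathcal L$.

Conversely, level $j$ of a feasible $\xi$ contributes at most

$$\min\{\delta_*^{1-p/p'}C^{p/p'}2^{j(s'-sp/p')},\ C2^{-j(s-s')}\}.$$

On $\mathcal L$ this decays geometrically away from the point where $2^{js}=C/\delta_*$. Keep a bounded number of levels around that point, and only the coefficients above $\delta/A$. By (5), this loses an arbitrarily small multiple of $v_n$. Boundedly many coefficients remain. Move them to interior nodes and multiply them by $1-2\eta$. They are then bumps with $L=0$ satisfying (11). Shifts preserve both norms, so Proposition 11 gives the lower bound.

On $\mathcal C$, put $u_j=\delta_*\big((j-j_-)_+/(j_+-j_-)\big)^{1/2}$. If $1\le k\le2^j$ and $k=(C2^{-js}/\delta)^p(\log n)^{O(1)}$, then $\epsilon t_{j,k}=u_j+o(\delta)$.

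Delete from $G$ the first $\lfloor(C2^{-js}/\delta)^p(\log n)^{-K}\rfloor$ bumps on each level. For $K$ large this costs $o(v_n)$. The remainder $\xi$ has $\|\xi_j\|_\infty\le u_j+o(\delta)$, and

$$2^{js'}\|\xi_j\|_{p'}\le\|\xi_j\|_\infty^r(2^{js}\|\xi_j\|_p)^{1-r}.$$

Hölder's inequality gives $\omega_n\le(1+o(1))C^{1-r}\|(u_j^r)_{j\le j_+}\|_{1/\ell}$. Since $j_+-j_-=\log_2n/(2s(sp+1))$, this is asymptotic to the stated value.

For the lower bound, omit a fraction $\eta$ of $[j_-,j_+]$ at each end. On the remaining levels choose $(a_j)$ with $\|a\|_q=C$ giving equality in Hölder's inequality; if $\ell=0$, use only the top level. Place $\lfloor(a_j2^{-js}/u_j)^p\rfloor$ coefficients equal to $(1-2\eta)u_j$ on level $j$. The nonzero counts tend to infinity, and (11) holds. Apply Proposition 11 and let $\eta\to0$. □

## 8 Limits of Universality: Proof of Theorem 2

### 8.1 The Regular Zone

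Over a bounded set in a Hölder space of order above $1/2$, model (1) is asymptotically equivalent to white noise (Brown & Low 1996). We may therefore assume that we observe $\xi_I+\epsilon z_I$ for all $I$. The constraint is $|\xi_{jk}|\le\epsilon a_j$, where $a_j=C2^{-5j/4}/\epsilon$.

Let $m(a)\asymp\min(a^2,1)$ be the minimax quadratic risk for a normal mean in $[-a,a]$, with unit variance. The minimax rule is the posterior mean for a least favourable prior. For $a\le1$ this prior is uniform on $\{\pm a\}$, and the rule is $a\tanh(ay)$ (Casella & Strawderman 1981).

Put $B_n=\epsilon^2\sum_j2^jm(a_j)$ and $\Lambda=\{j:1/E\le a_j\le E\}$. For $E$ large, the levels outside $\Lambda$ contribute at most $\eta B_n$ to $\epsilon^2\sum_j2^j\min(a_j^2,1)$. Use the minimax rule on $\Lambda$, the data on coarser levels, and zero on finer levels. The law of large numbers, followed by $\eta\to0$, shows that $\omega_n^2\le(1+o(1))B_n$ for $L^2$ loss.

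Suppose $\hat\xi$ satisfies (3) for $L^2$ loss. We may project each coordinate onto its constraint interval, since this reduces both losses. The squared error on $\Lambda$ is then $O(B_n)$ surely, so its expectation is at most $(1+o(1))B_n$.

Take the product of the least favourable priors, with posterior mean $\hat\xi^B$. Its Bayes risk on $\Lambda$ is at least $(1-\eta)B_n$. By orthogonality,

$$E\|(\hat\xi-\hat\xi^B)1_\Lambda\|_2^2\le(\eta+o(1))B_n .$$

Fix a small $r>0$, and choose a level with $a=a_j\in[\sqrt r/3,\sqrt r]$. There $2^j\epsilon^2\asymp B_n$. Since $\eta$ is arbitrary, the average absolute error of $\hat\xi$ on this level is

$$\epsilon a\big(1-E\tanh(a^2+az)\big)+o_P(\epsilon)\ge\epsilon a(1-a^2)+o_P(\epsilon),$$

where $z$ is standard Gaussian.

Take $\sigma'=3/4-5r/4$, so that $r$ is the rate exponent for the loss $b^{\sigma'}_{1,q'}$. The $j$-th term of that loss is $v_na_j^{r-1}/\epsilon$ times the average absolute error on level $j$. Hence

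$$\|\hat\xi-\xi\|\ge v_n\big\{(\sqrt r/3)^r(1-r)+o_P(1)\big\}. \tag{13}$$

A better rule exists for this loss. Consider $\frac a2\operatorname{sgn}(y)$ with $a\le1$ and unit noise. Its absolute risk at a mean $t\in[0,a]$ is at most $a/2$ if $t\le a/2$, and equals $t-a(\Phi(t)-\frac12)$ otherwise. Both are at most $a(1-a/3)$. Use this rule on levels with $a_j\le1$, and the data on the other levels.

Divided by $v_n$, the level terms of the loss now have means at most $a_j^r(1-a_j/3)\le(2r)^r$ and $0.8\,a_j^{r-1}$ respectively. These bounds decay geometrically in both directions. On any bounded range of levels around $a_j=1$ the terms concentrate, uniformly in $\xi$.

For small $r$ we have $0.8<(2r)^r<(\sqrt r/3)^r(1-r)$. So for a sufficiently large finite $q'$,

$$\limsup\omega_n/v_n<(\sqrt r/3)^r(1-r).$$

By (13), $\hat\xi$ violates (3) for this loss. □

### 8.2 Losses of Supremum Type

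Put $\delta_*=\delta/\sqrt s$, $u_j=\min(\delta_*,C2^{-js})$ and $M_n=\max_j2^{j/2}u_j$. Define $j^*$ by $2^{j^*s}=C/\delta_*$. We first show that $\omega_n\le(\frac12+o(1))M_n$ for the loss $b^0_{\infty,\infty}$.

Fix $\eta>0$ and a large $E$. With probability tending to one, $|x_I-\theta_I|\le(1+\eta)\delta_*$ on all levels $j\le j^*+E$. Also, $|x_I-\theta_I|<\eta u_j$ at the boundedly many nodes with $|j-j^*|\le E$ and $|\theta_I|\ge\eta u_j$.

Estimate by $x$ on levels below $j^*-E$ and by zero on levels above $j^*+E$. These levels cost at most $\eta M_n$. On the other levels use $x_I$ if $|x_I|>(1+2\eta)\delta_*$, and $\frac12u_j\operatorname{sgn}(x_I)$ otherwise.

If $|\theta_I|<\eta u_j$, the second choice is made and the error is at most $(\frac12+\eta)u_j$. If $|\theta_I|\ge\eta u_j$, the first choice has error at most $\eta u_j$. The second then has the correct sign and is made only when $|\theta_I|\le(1+3\eta)u_j$. So all errors are at most $(\frac12+3\eta)u_j$, and Lemma 3 gives the claim.

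Now take a level attaining $M_n$. It is within $O(1)$ of $j^*$. Put the coefficient $(1-\eta)u_j$ on a random one of $N\asymp2^j$ disjointly supported interior wavelets.

Consider an estimator attaining the rate for $b^0_{p',p'}$. With probability tending to one, it has only boundedly many coefficients above $\eta u_j$ on this level. Picking one of them at random is a guess of the true position. By Lemma 8, that position is therefore among them with probability tending to zero. So the $b^0_{\infty,\infty}$ error is at least $(1-2\eta)M_n$ with probability tending to one. □

## 9 Appendix

**Proof of Lemma 3.** Write $Qy=\sum y_iQ_i$. The $Q_i$ are uniformly bounded and supported within $R/n$ of $i/n$. All but $O(1)$ of them have integral $1/n$.

Let $g$ live on levels $j\le J+H$, with $\|g\|_2=1$. Then $\|g'\|_2\lesssim2^{J+H}$ and $\sup|g|^2\lesssim2^{J+H}$. For a nonexceptional $i$, the number $n\langle Q_i,g\rangle$ differs from the mean of $g$ on the $i$-th cell by at most $K\int_{|t-i/n|\le R/n}|g'|$. Hence

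$$\sum_i\langle Q_i,g\rangle^2\le n^{-1}(1+K2^{J+H}/n).$$

This gives the covariance bound.

Let $e_i(f)$ be the supremum of $|f-Qf|$ on the $i$-th cell, and let $f_j$ be the level $j$ part of $f$. Taylor's formula for $2^j\le n$, and local suprema for $2^j>n$, give

$$\|e(f_j)\|_p\lesssim\begin{cases}Cn^{1/p}(2^j/n)^R2^{-j\sigma},&2^j\le n,\\ C2^{-j(\sigma-1/p)},&2^j>n.\end{cases}$$

Since $1/p<\sigma<R$, it follows that $\|e(f)\|_p\lesssim Cn^{1/p-\sigma}$.

Now $|\langle Qf-f,\psi_I\rangle|\lesssim2^{j/2}n^{-1}\sum e_i(f)$, the sum being over the cells that meet the support of $\psi_I$. With $\sigma_0=\sigma-(1/p-1)_+$, we obtain for $j\le J+H$

$$\|(\theta-f)_j\|_p\lesssim2^{j/2}n^{-1}(n/2^j)^{(1-1/p)_+}\|e(f)\|_p\lesssim C2^{-js}(2^j/n)^{\sigma_0}.$$

Thus $\|\theta-f\|_{\mathcal F}=o(1)$.

Put $\beta=\sigma-\sigma'-(1/p-1/p')_+$. A level with $\ell_p$ norm $2^{-js}$ has loss norm $O(2^{-j\beta})$. So both loss terms in the lemma are at most $n^{-\min(\beta,\sigma_0)+o(1)}$. It remains to compare this exponent with $r/2$.

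If $p'<p$, then $r=\beta/(\sigma+1/2)$. If $p'\ge p$, then $r\le\beta/s$. In both cases $\beta>r/2$. Also $\sigma_0\ge\beta$ if $p\ge1$, and $\sigma_0>1$ if $p<1$. □

**Proof of Lemmas 9 and 10.** By homogeneity take $\delta=1$. Write $b=(j_b,k_b)$ and $t_b=k_b2^{-j_b}$. In 1°–3°, $o(1)$ refers to $D\to\infty$ with $A,L$ fixed.

For sequence norms, Lemma 9(b) and Lemma 10 are immediate. So is Lemma 9(a) for Besov sequence norms.

**1°. Almost additivity.** Fix $\alpha,a,M>0$. Let $u_b$ be real or $\ell_q$-valued functions with

$$|u_b(t)|\le M2^{\alpha j_b}1\{|t-t_b|\le M2^{-j_b}\}.$$

If two of these intervals meet, then $d(b,b')\le|j_b-j_{b'}|+2M+1$. So the two levels differ by more than $D-2M-1$. At each point, the bounds for all intervals covering it, other than the finest, therefore add up to $o(1)$ times the bound for the finest. The same is true of any fixed positive power of the bounds. Integration gives

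$$\int\Big|\sum_bu_b\Big|^a=\sum_b\int|u_b|^a+o(1)\sum_b2^{(\alpha a-1)j_b}. \tag{14}$$

**2°. Lemma 9(a) for Triebel and Sobolev norms.** Take $\alpha=\sigma+1/2$ and $a=p$. Let $u_b=(2^{j\alpha}c_I\chi_I)_I$ in the Triebel case, and $u_b=g_b^{(m)}$ in the Sobolev case.

The last sum in (14) is $\Sigma=\sum_b2^{j_bsp}$, which is comparable to $\|g\|^p$ by Lemma 5(a). For $m\ge1$, (14) also shows that $\|g\|_{L^p}^p=o(\Sigma)$, because all the levels are large. The integrals $\int|u_b|^p$ are unchanged by shifts and do not increase under multiplication by $c_b$. The assertion follows.

**3°. Lemma 9(b) for Sobolev norms.** Let $p^*$ be conjugate to $p$, and put $u_b^\#=|u_b|^{p-1}\operatorname{sgn}u_b$. After normalization and rescaling to unit width, the $u_b$ lie in a bounded subset of a fixed finite-dimensional space. So each rescaled $u_b^\#$ is within $\eta_1$ in $L^{p^*}$ of one of finitely many functions $\varphi\in C_c^\infty(\mathbb R)$.

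Let $\psi^{(-m)}$ be the compactly supported $m$-fold primitive of the wavelet. In the correspondingly rescaled wavelet basis of the line, consider

$$\sum_{i\in\mathbb Z}\sum_k\langle\varphi^{(m)},\psi_{ik}\rangle\psi_{ik}^{(-m)}.$$

The $i$-th term has $L^{p^*}$ norm $O(2^{-i})$ for $i\ge0$, by cancellation. It has norm $O(2^{i/p})$ for $i<0$, by integration by parts. Both bounds are uniform in the position of the grid. The sum has the same $m$-th derivative as $\varphi$, so it differs from $\varphi$ by a polynomial in $L^{p^*}$, which must be zero.

Truncate this series and scale back. We obtain functions $\varphi_b$ with

$$\|\varphi_b-u_b^\#\|_{p^*}\le2\eta_12^{j_bsp/p^*}.$$

Each is a combination of the $\psi_I^{(-m)}$ with $d(I,b)$ bounded in terms of $A,L,\eta_1$. For large $D$, integration by parts gives $\int\tilde g^{(m)}\varphi_b=0$, and $\int u_{b'}\varphi_b=0$ for $b'\ne b$.

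Put $\Sigma_1=\sum\|u_b\|_p^p\asymp\Sigma$. Then

$$\int(g+\tilde g)^{(m)}\sum_b\varphi_b\ge(1-K\eta_1)\Sigma_1,\qquad \Big\|\sum_b\varphi_b\Big\|_{p^*}^{p^*}\le(1+K\eta_1+o(1))\Sigma_1,$$

with $K$ independent of $\eta_1$. The second bound is (14) with exponents $\alpha(p-1)$ and $p^*$. By 2°, $\|g\|^p=(1+o(1))\Sigma_1$. Hölder's inequality finishes the proof, on taking $\eta_1$ small and then $D$ large.

**4°. Difference norms.** Let $\mathcal D(\xi)$ be the second term of the norm. Let $\xi^{[h]}$ be the part of $\xi$ on the levels with $2^{-T}\le2^jh\le2^T$. Define $\mathcal D_T(\xi)$ like $\mathcal D(\xi)$, with $\Delta_h^m\xi^{[h]}$ in place of $\Delta^m_h\xi$.

Compact support and $C^m$ regularity give

$$\Big\|\sum_k|\xi_{jk}\Delta_h^m\psi_{jk}|\Big\|_{L^p}\lesssim\min\{1,(2^jh)^m\}\,2^{-j\sigma}\cdot2^{js}\|\xi_j\|_p. \tag{15}$$

Let $c=\frac12\min(\sigma,m-\sigma)$. For $h\le t$, the factor $(2^jt)^{-\sigma}\min\{1,(2^jh)^m\}$ is at most $\min(2^jt,2^{-j}/t)^{2c}$. If level $j$ is omitted from $\xi^{[h]}$, the factor is also at most $2^{-2cT}$. Take the geometric mean of these two bounds and sum the resulting geometric convolution. This gives

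$$|\mathcal D_T(\xi)^\rho-\mathcal D(\xi)^\rho|\le(K2^{-cT}\|\xi\|)^\rho .$$

Moreover, $\|\xi\|_{L^p}\lesssim2^{-E\sigma}\|\xi\|$ if $\xi$ vanishes on levels $j\le E$. It therefore suffices to prove the four assertions for $\mathcal D_T$, with $T$ fixed and large.

For given $h$ and $t$, the nodes that can contribute to $\Delta_h^m\xi^{[h]}(t)$ form a set of diameter at most a constant $K_T$. Bands containing the scaling functions can be ignored, since $g$ and $\phi\xi$ vanish on them.

For large $D$, the functions $\Delta_h^mg_b^{[h]}$ and $\Delta_h^m\tilde g^{[h]}$ thus have disjoint supports. Those of the bumps lie inside $[0,1-mh]$, so their $L^p$ norms are unchanged by shifts. This gives both parts of Lemma 9 for $\mathcal D_T$, with no error.

For Lemma 10(a), the multiplier $\phi$ varies by at most $K_T/E$ on the contributing nodes. So pointwise

$$|\Delta_h^m(\phi\xi)^{[h]}|\le|\Delta_h^m\xi^{[h]}|+(K_T/E)\sum_I|\xi_I^{[h]}\Delta_h^m\psi_I|.$$

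By (15), the last term contributes $O(K_T/E)\|\xi\|$.

Finally, if $q=\infty$, then $\mathcal D_T(\xi)=\sup_hh^{-\sigma}\|\Delta_h^m\xi^{[h]}\|_{L^p}$. Lemma 10(b) follows by taking for $\Lambda$ the band of a nearly maximizing $h$. □
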